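# Exact Feasibility in Constraint-Coupled Distributed Optimization: a Sharp Penalty Threshold for RSDD

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the RSDD algorithm of Notarnicola and Notarstefano, each of $N$ agents may exceed its share of the coupling constraints at a unit price $M$. For convex problems with a Slater point, the iterates become feasible in the limit once $M$ exceeds the $\ell_1$ norm of a dual solution. We ask when they are feasible at a finite iteration. Let $\bar\mu$ be the largest $\ell_1$ norm of a dual solution. We prove that the step-weighted fraction of infeasible iterations is asymptotically at most $N\bar\mu/M$, and at most $(N-1)\bar\mu/M$ for a single coupling constraint. Our main result is a converse. For every connected graph, every admissible step-size sequence and every ratio $1<M/\bar\mu<N$, there is a polyhedral problem with sufficiently many coupling constraints on which no iterate is feasible. On a path with the usual power-law step-sizes, the threshold is exactly $N-1$ for one constraint and exactly $N$ for two or more. For no ratio $M/\bar\mu$ can all late iterates be guaranteed feasible. Finally, for slowly varying step-sizes, the single-constraint bound is nearly attained on an open set of economic dispatch problems, from almost every initialization.

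## I. Introduction

Constraint-coupled optimization models networks in which agents take individual decisions and draw on shared resources. In economic dispatch or distributed model predictive control, the algorithm is stopped after finitely many iterations and its output is applied to a physical system. It therefore matters whether an iterate satisfies the shared constraints exactly.

The Relaxation and Successive Distributed Decomposition method (RSDD) of [1] is well suited to these applications, since it needs neither averaging nor a feasible starting point. Its convergence theorem requires the penalty $M$ to exceed the $\ell_1$ norm of a dual solution, and it establishes feasibility of the limit points. In the experiment of [1, Section V], the iterates were observed to be feasible after a few iterations. Later work [2] treats the method as a primal decomposition, extends it to random graphs and gives rates for the cost.

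Existing guarantees of finite-time feasibility change the problem, the method or the assumptions. The coupling constraints are tightened in [3], [4]. Barrier functions and a feasible starting point are used in [5]. In [6], additional conditions make the local problems solvable without relaxation. We know of no earlier result that determines what RSDD itself can guarantee.

This paper makes three contributions.

1. Under the assumptions of [1], the condition $M>N\bar\mu$ makes a positive step-weighted fraction of the iterates exactly feasible. With one coupling constraint, $M>(N-1)\bar\mu$ suffices.
2. Neither constant can be lowered. If the number of constraints may grow polynomially in $N$, this holds for the constant $N$ on every connected graph and for every step-size sequence. On a path with power-law step-sizes, one constraint forces $N-1$ and two force $N$.
3. The bound on the fraction of infeasible iterations is itself sharp. For one constraint and slowly varying step-sizes, it is approached on an open set of linear dispatch problems.

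Thus the penalty needed to guarantee a single feasible iterate is $N$ times the penalty needed for convergence.

Several tools have antecedents. The upper bound adapts the ergodic analysis of subgradient methods [7], [8], with the primal and dual roles exchanged. In our first example all agents run synchronized copies of a herding recursion [9]. The examples on the path are variants of parallel chip-firing [10].

Section II presents the set-up and the main theorems. Sections III and IV prove the upper and lower bounds. Section V treats economic dispatch.

## II. Distributed Set-up and Main Results

### A. Constraint-Coupled Set-up

We consider $N\ge2$ agents and the problem

$$
\min_{x_i\in X_i}\ \sum_{i} f_i(x_i)\qquad\text{subject to}\qquad \sum_{i} g_i(x_i)\preceq 0, \tag{1}
$$

where $f_i:\mathbb R^{n_i}\to\mathbb R$, $g_i:\mathbb R^{n_i}\to\mathbb R^S$, and $\preceq$ is the componentwise order.

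**Assumption II.1.** The functions $f_i$ and the components of $g_i$ are convex. The sets $X_i$ are nonempty, compact and convex. There are points $\bar x_i\in\operatorname{relint}X_i$ with $\sum_i g_i(\bar x_i)\prec0$.

Let $f^\star$ be the optimal cost and put $q_i(\mu)=\min_{x\in X_i}\big(f_i(x)+\mu^\top g_i(x)\big)$. The dual solutions are the maximizers of $\sum_iq_i$ over $\mu\succeq0$. They form a nonempty compact set, and we write

$$
\bar\mu=\max\{\|\mu^\star\|_1:\ \mu^\star\text{ is a dual solution}\}.
$$

The agents communicate over a connected undirected graph $\mathcal G$. Agent $i$ has neighbor set $\mathcal N_i$ and degree $d_i$, and $d$ is the largest degree. Norms without a subscript are Euclidean.

### B. The RSDD Algorithm

Agent $i$ stores a vector $\lambda_{ij}^t\in\mathbb R^S$ for each neighbor $j$. At iteration $t\ge0$ it forms $y_i^t=\sum_{j\in\mathcal N_i}(\lambda^t_{ij}-\lambda^t_{ji})$ and solves

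$$
\min_{x_i\in X_i,\ \rho_i\ge0}\ f_i(x_i)+M\rho_i\qquad\text{subject to}\qquad g_i(x_i)+y_i^t\preceq\rho_i\mathbf 1. \tag{2}
$$

Let $(x_i^t,\rho_i^t)$ be a solution and $\mu_i^t$ an optimal multiplier. (They carry the index $t+1$ in [1].) The agent then sets

$$
\lambda_{ij}^{t+1}=\lambda_{ij}^t-\gamma^t(\mu_i^t-\mu_j^t).
$$

**Assumption II.2.** The step-sizes satisfy $\gamma^t\ge0$, $\sum_t\gamma^t=\infty$ and $\sum_t(\gamma^t)^2<\infty$.

Orient each edge, let $w^t$ stack the differences $\lambda_{ij}^t-\lambda_{ji}^t$, and let $B$ be the incidence operator. Then

$$
y^t=Bw^t,\qquad w^{t+1}=w^t-2\gamma^tB^\top\mu^t,\qquad y_i^{t+1}=y_i^t-2\gamma^t\sum_{j\in\mathcal N_i}(\mu_i^t-\mu_j^t). \tag{3}
$$

The range of $B$ consists of all $y$ with $\sum_iy_i=0$.

Let $p_i(y_i^t)$ be the optimal value of (2). We use two facts from [1, Sections III and IV].

- **(F1)** We have $p_i(y)=\max\{q_i(\mu)+\mu^\top y:\ \mu\succeq0,\ \|\mu\|_1\le M\}$. The maximizers are the optimal multipliers of (2), and they form the subdifferential $\partial p_i(y)$.
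- **(F2)** If $M>\bar\mu$, the function $w\mapsto\sum_ip_i((Bw)_i)$ has minimum value $f^\star$. Under Assumption II.2, $w^t$ converges to one of its minimizers.

In particular, the error $e^t=\sum_ip_i(y_i^t)-f^\star$ is nonnegative, and it tends to zero under Assumption II.2.

### C. The Feasibility Threshold

Call iteration $t$ *feasible* if $\sum_ig_i(x_i^t)\preceq0$. At such an iteration the cost lies in $[f^\star,f^\star+e^t]$. Define

$$
\Gamma_T=\sum_{t<T}\gamma^t,\qquad V_T=\frac1{\Gamma_T}\sum_{\substack{t<T\\ t\text{ infeasible}}}\gamma^t,\qquad N_S=\begin{cases}N-1,&S=1,\\ N,&S\ge2.\end{cases}
$$

The mechanism can be described informally as follows. An agent that exceeds its share announces a multiplier of norm $M$, while its multipliers have average norm at most $\bar\mu$. So each agent exceeds its share at most a fraction $\bar\mu/M$ of the time. The worst case occurs if the agents take turns perfectly. We show that the dynamics can force them to do so forever, even though the step-sizes keep changing.

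**Theorem II.3.** *Let Assumptions II.1 and II.2 hold and let $M>\bar\mu$. For every initialization,*

$$
\limsup_{T\to\infty}V_T\le N_S\,\bar\mu/M .
$$

*In particular, infinitely many iterations are feasible if $M>N_S\bar\mu$.*

The next two theorems give the converse. A *polyhedral instance* has piecewise linear costs, affine $g_i$ and boxes $X_i$, and satisfies Assumption II.1. Both theorems hold whichever solutions the local solvers return.

**Theorem II.4 (Every graph, every step-size sequence).** *Let $\mathcal G$ be connected, and let $\kappa>1$ and $0<\nu\le1/N$ satisfy $\kappa\nu<1$. Fix a countable set $\mathcal A\subset[0,\infty)$ and a number $L>0$. There is a polyhedral instance with a unique dual solution and with*

$$
S\le 17\kappa^2N^5/(1-\kappa\nu)^2
$$

*that has the following property. Run RSDD from zero with $M=\kappa\bar\mu$ and any step-sizes in $\mathcal A$ such that $\sum_t\gamma^t=\infty$ and $\sum_t(\gamma^t)^2\le L$. Then:*

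1. *$\liminf_{T}V_T\ge N\nu$;*
2. *if $\nu=1/N$, every iteration is infeasible.*

For $\kappa<N$ we may take $\nu=1/N$. For $\kappa\ge N$ we may take $\nu$ arbitrarily close to $1/\kappa$. Hence the bound $N\bar\mu/M$ is sharp, and no ratio $M/\bar\mu$ guarantees that all late iterations are feasible.

Any prescribed sequence satisfying Assumption II.2 is covered by letting $\mathcal A$ be its set of values. If $\mathcal A$ is the set of nonnegative rationals, one instance also defeats all adaptive or randomized rules whose common step-sizes are rational and meet the two summability conditions.

**Theorem II.5 (Any number of constraints).** *Let $\mathcal G$ be a path, let $S\ge1$, and let $1<\kappa<N_S$. Suppose that the step-sizes satisfy Assumption II.2 and*

$$
\gamma^{t-1}-2\gamma^t+\gamma^{t+1}>0\quad(t\ge1),\qquad \gamma^{t+1}/\gamma^t\to1. \tag{4}
$$

*There is a polyhedral instance with $S$ coupling constraints and a unique dual solution on which every iteration of RSDD, run from zero with $M=\kappa\bar\mu$, is infeasible.*

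These conditions hold for $\gamma^t=\gamma^0(t+1)^{-a}$ with $\gamma^0>0$ and $1/2<a\le1$.

## III. Analysis: Frequency of Violations

### A. Comparison with a Tightened Problem

For small $\delta\ge0$, let $f^\star+\varphi(\delta)$ be the optimal cost of (1) with right-hand side $-\delta\mathbf 1$. The optimal cost is a convex function of the right-hand side and is finite near zero. Its subdifferential at zero is the negative of the set of dual solutions, and its directional derivative is the support function of that subdifferential [11, Theorems 23.4 and 29.1]. Hence $\varphi$ is convex, $\varphi(0)=0$, and

$$
\lim_{\delta\downarrow0}\varphi(\delta)/\delta=\bar\mu. \tag{5}
$$

The tightening enters only the analysis.

Given $x'\in\prod_iX_i$ and a probability vector $\alpha\in\mathbb R^N$, put

$$
y_i'=-g_i(x_i')+\alpha_i\sum_jg_j(x_j').
$$

These vectors sum to zero, so $y'=Bw'$ for some $w'$. By compactness there is an $R>0$, independent of $x'$ and $\alpha$, such that $w'$ can be chosen with $\|w^0-w'\|\le R$.

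**Lemma III.1.** *Let Assumption II.1 hold. For any nonnegative step-sizes, any probability vector $\alpha$ and any $\delta\ge0$ with $\varphi(\delta)<\infty$,*

$$
\sum_{t<T}\gamma^t\Big(e^t+\delta\sum_i\alpha_i\|\mu_i^t\|_1\Big)\le\varphi(\delta)\Gamma_T+\frac{R^2}4+dM\sum_{t<T}(\gamma^t)^2\sum_i\|\mu_i^t\|_1 .
$$

*Proof.* Let $x'$ solve the tightened problem, and define $y'$ and $w'$ as above. By (F1),

$$
p_i(y_i^t)\le f_i(x_i')+\mu_i^{t\top}\big(g_i(x_i')+y_i^t\big)\le f_i(x_i')+\mu_i^{t\top}(y_i^t-y_i')-\alpha_i\delta\|\mu_i^t\|_1 .
$$

Summing over $i$ gives

$$
e^t+\delta\sum_i\alpha_i\|\mu_i^t\|_1\le\varphi(\delta)+\langle B^\top\mu^t,w^t-w'\rangle .
$$

By (3),

$$
\|w^{t+1}-w'\|^2=\|w^t-w'\|^2-4\gamma^t\langle B^\top\mu^t,w^t-w'\rangle+4(\gamma^t)^2\|B^\top\mu^t\|^2. \tag{6}
$$

The multipliers are nonnegative, so

$$
\|B^\top\mu^t\|^2\le\sum_id_i\|\mu_i^t\|^2\le dM\sum_i\|\mu_i^t\|_1 .
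$$

Summing (6) over $t<T$ proves the claim. ∎

### B. Proof of Theorem II.3

Fix $i$ and apply Lemma III.1 with $\alpha_i=1$. Drop $e^t\ge0$, divide by $\delta\Gamma_T$, let $T\to\infty$, and then let $\delta\downarrow0$. By (5),

$$
\limsup_{T\to\infty}\frac1{\Gamma_T}\sum_{t<T}\gamma^t\|\mu_i^t\|_1\le\bar\mu .
$$

By complementary slackness, $\rho_i^t>0$ implies $\|\mu_i^t\|_1=M$. So the iterations with $\rho_i^t>0$ have upper weighted density at most $\bar\mu/M$.

Summing the constraints in (2) gives $\sum_ig_i(x_i^t)\preceq\big(\sum_i\rho_i^t\big)\mathbf 1$. An infeasible iteration therefore has $\rho_i^t>0$ for some $i$. This proves the bound $N\bar\mu/M$.

For $S=1$, we show that some agent has $\rho_i^t=0$ for all large $t$. By (F2), $y^t$ converges to an optimal $y^\star$. By optimality and connectivity, the intervals $\partial p_i(y_i^\star)$ have a common point. Let $h$ be the smallest of their right endpoints, attained at agent $k$. Then $h$ lies in all the intervals, and (F1) gives

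$$
\sum_iq_i(h)=\sum_i\big(p_i(y_i^\star)-hy_i^\star\big)=f^\star .
$$

Thus $h$ is a dual solution, and $h\le\bar\mu<M$. The graph of $\partial p_k$ is closed, so $\limsup_t\mu_k^t\le h$. Hence $\rho_k^t=0$ for all large $t$. ∎

### C. A Finite-Horizon Guarantee

The same lemma bounds the time needed to reach a feasible and nearly optimal iterate.

**Corollary III.2.** *Let Assumption II.1 hold, and let $\hat\mu,\delta_0>0$ satisfy $\varphi(\delta_0)\le\hat\mu\delta_0$. Let $M>4N\hat\mu$ and $0<\varepsilon\le2\hat\mu\delta_0$, and use the constant step-size $\gamma=\varepsilon/(4NdM\hat\mu)$. If*

$$
T\ge 2NdM\hat\mu R^2/\varepsilon^2,
$$

*then some iteration $t<T$ is feasible and has cost at most $f^\star+\varepsilon$.*

*Proof.* Convexity and (5) give $\bar\mu\le\hat\mu$, so $e^t\ge0$. Apply Lemma III.1 with $\alpha_i=1/N$ and $\delta=\varepsilon/(2\hat\mu)$. Then $\varphi(\delta)\le\varepsilon/2$, $R^2/(4\gamma T)\le\varepsilon/2$ and $dM\gamma=\delta/(2N)$. Hence some $t<T$ satisfies

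$$
e^t+\frac{\delta}{2N}\sum_i\|\mu_i^t\|_1\le\varepsilon .
$$

At this iteration $e^t\le\varepsilon$ and $\sum_i\|\mu_i^t\|_1\le4N\hat\mu<M$, so all $\rho_i^t$ vanish. ∎

## IV. Analysis: Instances without Feasible Iterates

### A. Preparatory Results

The first lemma lets us prescribe the multipliers of each agent. It also ensures that a local excess is never offset by another agent's slack.

**Lemma IV.1.** *Let $Q_i\subset\mathbb R^S$ be polytopes of strictly positive vectors, with a common point $\mu^\star$ such that $\|\mu^\star\|_1<M$. Let $\sum_ib_i=0$ and $L>0$. Set*

$$
f_i(x)=\max_{\mu\in Q_i}\mu^\top x,\qquad g_i(x)=b_i-x,\qquad X_i=[-H,H]^S .
$$

*This instance satisfies Assumption II.1, and its set of dual solutions is $\bigcap_iQ_i$.*

*Write $z_i^t=b_i+y_i^t$ and $Q_i^M=\{\mu\in Q_i:\|\mu\|_1\le M\}$. If $H$ is large enough, every run from zero with $\sum_t(\gamma^t)^2\le L$ has the following properties:*

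- *(a) $\mu_i^t$ maximizes $\mu^\top z_i^t$ over $Q_i^M$, and $z_i^t$ is bounded;*
- *(b) $\sum_ig_i(x_i^t)=\big(\sum_i\rho_i^t\big)\mathbf 1$;*
- *(c) if $\max_{Q_i}\mu^\top z_i^t>\max_{Q_i^M}\mu^\top z_i^t$ for some $i$, then iteration $t$ is infeasible.*

*Proof.* The points $x_i=(H/2)\mathbf 1$ satisfy Slater's condition. At $x=0$ the coupling constraints hold with equality, and the KKT conditions reduce to $\mu\in\partial f_i(0)=Q_i$ for all $i$. So $x=0$ is optimal and the dual solutions are as stated.

First replace each $X_i$ by $\mathbb R^S$. The dual function of (2) then equals $\mu^\top z_i^t$ on $Q_i^M$ and $-\infty$ elsewhere. Linear programming duality gives the first part of (a).

All multipliers are strictly positive, so $x_i^t=z_i^t-\rho_i^t\mathbf 1$. Summing over $i$ gives (b). If $\rho_i^t=0$, the optimal value of (2) is $f_i(z_i^t)$, so the two maxima in (c) agree. Together with (b), this proves (c).

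For boundedness, choose $w'$ with $Bw'=-b$. Then

$$
\langle B^\top\mu^t,w^t-w'\rangle=\sum_i\mu_i^{t\top}z_i^t\ge\mu^{\star\top}\sum_iz_i^t=0 .
$$

Thus (6) bounds $w^t$, and hence $z^t$, uniformly over the runs considered. Moreover,

$$
\mu^{\star\top}z_i^t+(M-\|\mu^\star\|_1)\rho_i^t\le f_i(x_i^t)+M\rho_i^t\le f_i(z_i^t),
$$

which bounds $\rho_i^t$ and $x_i^t$. Choose $H$ so that all these minimizers lie in the interior of the box. Restoring the box then changes neither the solutions nor the multipliers of (2). ∎

The second lemma will let a path transmit an arbitrary binary signal at one edge per iteration, despite the changing step-sizes.

**Lemma IV.2.** *Let the step-sizes satisfy Assumption II.2 and (4). Let $(\sigma^t)_{t\ge-1}$ be a sequence in $\{0,1\}$ that is not eventually constant. Each of the recursions*

$$
\xi^{t+1}=\xi^t+\gamma^t(\sigma^{t+1}-2\sigma^t+\sigma^{t-1}),\qquad \chi^{t+1}=\chi^t+\gamma^t(\sigma^{t+1}-\sigma^t)
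$$

*has a solution on $t\ge0$ that is positive when $\sigma^t=1$ and negative when $\sigma^t=0$.*

*Proof.* The sequence $\gamma^t$ is strictly convex and tends to zero, so it is strictly decreasing. Put $\Delta^r=\gamma^{r-1}-2\gamma^r+\gamma^{r+1}>0$ and define

$$
\xi^t=\gamma^t(\sigma^t-\sigma^{t-1})+\sum_{r>t}\Delta^r(\sigma^t-\sigma^r),\qquad \chi^t=\sum_{r>t}(\gamma^{r-1}-\gamma^r)(\sigma^t-\sigma^r).
$$

If $\sigma^t=1$, all terms are nonnegative, and if $\sigma^t=0$, all are nonpositive. Each series has a nonzero term because $\sigma$ is not eventually constant. This gives the signs.

Since $\sum_{r>t}\Delta^r=\gamma^t-\gamma^{t+1}$, we can rewrite the definitions as

$$
\xi^t=(2\gamma^t-\gamma^{t+1})\sigma^t-\gamma^t\sigma^{t-1}-\sum_{r>t}\Delta^r\sigma^r,\qquad \chi^t=\gamma^t\sigma^t-\sum_{r>t}(\gamma^{r-1}-\gamma^r)\sigma^r .
$$

Subtracting these expressions at $t$ from those at $t+1$ gives the recursions. ∎

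### B. Proof of Theorem II.4

We place the multipliers of different agents in mutually orthogonal affine spaces through $\mu^\star$. Each agent then runs a copy of one common recursion, whatever the graph. The spaces are tilted so that agent $i$ pays the penalty when coordinate $i$ of that recursion is the largest and is positive.

*The subspaces.* Let $h$ be the least integer greater than $(\kappa-1)(1+2N^2)/(1-\kappa\nu)$. Put $D=Nh^2$ and $S=D+N^2$. Since $h\le4\kappa N^2/(1-\kappa\nu)$, the stated bound on $S$ holds.

Let $\mathbf e_i$ be the standard basis of $\mathbb R^N$ and let $u=N^{-1/2}\sum_i\mathbf e_i\otimes\mathbf e_i$. Choose a linear isometry $J:\mathbb R^{N^2}\to\mathbb R^D\times\mathbb R^{N^2}$ that sends $u$ to $(D^{-1/2}\mathbf 1,0)$ and maps $u^\perp$ onto $\{0\}\times\mathbf 1^\perp$. For $v\in\mathbb R^N$, set $A_iv=J(\mathbf e_i\otimes v)$. Then

$$
A_i^\top A_i=I,\qquad A_i^\top A_j=0\quad(i\ne j). \tag{7}
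$$

The first $D$ entries of $A_iv$ equal $hv_i/D$, and the remaining entries sum to zero.

*The polytopes.* Let $\mu^\star$ have its first $D$ entries equal to $(\nu h+1)/D$ and its other entries equal to $2$. On $P=\{v\succeq0:\mathbf 1^\top v\le1\}$ define

$$
m_i(v)=\mu^\star+A_i(v-\nu\mathbf 1).
$$

The first $D$ entries of $m_i(v)$ equal $(hv_i+1)/D$. The others are at least $2-\|v-\nu\mathbf 1\|\ge2-\sqrt2$. Thus $m_i(v)$ is strictly positive and

$$
\|m_i(v)\|_1=hv_i+1+2N^2 .
$$

With $M=\kappa\|\mu^\star\|_1$, the inequality $\|m_i(v)\|_1\le M$ is equivalent to $v_i\le\tau$, where

$$
\tau=\kappa\nu+(\kappa-1)(1+2N^2)/h\in(\nu,1).
$$

Define

$$
P_i=\{v\in P:\ v_j\le\tau\text{ for all }j\ne i\},\qquad P_0=\{v\in P:\ v\preceq\tau\mathbf 1\},\qquad Q_i=m_i(P_i).
$$

Then $Q_i^M=m_i(P_0)$, with the same set $P_0$ for every agent. Since $\nu\mathbf 1\in P_0$, relation (7) gives $\bigcap_iQ_i=\{\mu^\star\}$.

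*The instance.* Let $\mathcal D$ be the countable set of all finite sums, including the empty sum, of vectors $-2\gamma(v-\nu\mathbf 1)$ with $\gamma\in\mathcal A$ and $v$ a vertex of $P_0$. Choose $\theta^0\succ0$ so that every vector in $\theta^0+\mathcal D$ has distinct nonzero entries. This excludes only countably many hyperplanes. Put

$$
b_i=\sum_{j\in\mathcal N_i}(A_i-A_j)\theta^0 .
$$

These vectors sum to zero, so Lemma IV.1 provides an instance.

*The run.* Define

$$
v^t=\arg\max_{v\in P_0}v^\top\theta^t,\qquad \theta^{t+1}=\theta^t-2\gamma^t(v^t-\nu\mathbf 1). \tag{8}
$$

When the entries of $\theta^t$ are distinct and nonzero, the maximizer is unique: it fills the coordinates where $\theta^t$ is positive, in decreasing order of $\theta^t$. It is therefore a vertex. By induction, $\theta^t\in\theta^0+\mathcal D$, and (8) is well defined.

We claim that $A_i^\top z_i^t=d_i\theta^t$ and $\mu_i^t=m_i(v^t)$ for all $i$ and $t$. The first identity holds at $t=0$ by (7). At any time it implies the second, by Lemma IV.1(a). Then (3) and (7) give

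$$
A_i^\top z_i^{t+1}=d_i\theta^t-2\gamma^td_i(v^t-\nu\mathbf 1)=d_i\theta^{t+1},
$$

which completes the induction.

Suppose that the largest entry of $\theta^t$ is positive and has index $i$. The unique maximizer of $v^\top\theta^t$ over $P_i$ is $\mathbf e_i$, which lies outside $P_0$. By Lemma IV.1(c), iteration $t$ is infeasible. Consequently, every feasible iteration has $\theta^t\prec0$ and $v^t=0$.

Since $\mathbf 1^\top v^t\le1$ at all times, summing (8) gives

$$
\Gamma_TV_T\ge\sum_{t<T}\gamma^t\mathbf 1^\top v^t=N\nu\,\Gamma_T+\tfrac12\mathbf 1^\top(\theta^0-\theta^T).
$$

The vectors $\theta^T=A_i^\top z_i^T/d_i$ are bounded, so statement 1 follows.

If $\nu=1/N$, then (8) shows that $\mathbf 1^\top\theta^t$ is nondecreasing. It starts positive, so $\theta^t$ always has a positive entry. This proves statement 2. ∎

### C. Proof of Theorem II.5

Put $n=N_S$, so that $n\ge2$. Agent 1 will exceed its share at least once in every $n$ iterations, and each excess will travel along $n$ agents.

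*The polytopes.* Choose $\nu\in(1/n,1/\kappa)$ and set

$$
\mu^\star=\mathbf 1/S,\qquad M=\kappa,\qquad a=\frac{\kappa-1}{1-\nu}\,\mu^\star .
$$

Since $\kappa\nu<1$, we have $\mu^\star-\nu a\succ0$.

- If $S=1$, label the path $0,1,\dots,n$. Put $Q_0=\{\mu^\star\}$ and $a_i=a$ for $i\ge1$.
- If $S\ge2$, label the path $1,\dots,n$. Put $a_i=a$ for $i\ge2$ and $a_1=a+r$, where $r\ne0$ is small and orthogonal to $\mathbf 1$.

For $i\ge1$ let

$$
Q_i=\{\mu^\star+(\sigma-\nu)a_i:\ 0\le\sigma\le2\}.
$$

For small $r$ these segments consist of strictly positive vectors. In both cases the polytopes intersect exactly in $\mu^\star$. The set $Q_i^M$ is the part with $\sigma\le1$.

*The reduced dynamics.* In the instance of Lemma IV.1, put $\xi_i^t=a_i^\top z_i^t/(2\|a\|^2)$ for $i\ge1$. If $\xi_i^t\ne0$, the multiplier is $\mu^\star+(\sigma_i^t-\nu)a_i$, where $\sigma_i^t=1$ for $\xi_i^t>0$ and $\sigma_i^t=0$ for $\xi_i^t<0$. By Lemma IV.1(c), the iteration is infeasible whenever some $\xi_i^t$ is positive.

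As long as no $\xi_i^t$ vanishes, (3) becomes

$$
\begin{aligned}
\xi_1^{t+1}&=\xi_1^t+\gamma^t\big(\sigma_2^t-\sigma_1^t+\beta(\nu-\sigma_1^t)\big),\\
\xi_i^{t+1}&=\xi_i^t+\gamma^t(\sigma_{i-1}^t-2\sigma_i^t+\sigma_{i+1}^t),\qquad 1<i<n,\\
\xi_n^{t+1}&=\xi_n^t+\gamma^t(\sigma_{n-1}^t-\sigma_n^t).
\end{aligned} \tag{9}
$$

Here $\beta=1$ if $S=1$, and $\beta=\|r\|^2/\|a\|^2$ if $S\ge2$.

Every initial vector $\xi^0$ is produced by some $b$ with $\sum_ib_i=0$. For $S=1$, agent 0 absorbs the sum. For $S\ge2$, choose $b_2,\dots,b_n$ as the required multiples of $a$ and let $b_1$ be minus their sum. Transferring a multiple of $r$ from $b_2$ to $b_1$ then adjusts $\xi_1^0$ without changing $\xi_2^0$.

It thus suffices to find a solution of (9) that has no zero entry and has a positive entry at every time.

*The signal.* Put $s^t=1$ for $t<0$. For $t\ge0$, let $s^t$ be the indicator of $\xi_1^t>0$, where

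$$
\xi_1^{t+1}=\xi_1^t+\gamma^t\big(s^{t-1}-s^t+\beta(\nu-s^t)\big). \tag{10}
$$

By (4) and $n\nu>1$, there is a $t_0$ such that

$$
E^t:=\gamma^{t+1}-(1+\beta)\gamma^t+\beta\nu\sum_{k=0}^{n-1}\gamma^{t+k}>0\qquad\text{for all }t\ge t_0 .
$$

Choose $\xi_1^0$ so large that $s^t=1$ for $t\le t_0$. By avoiding a countable set of values, we also ensure that $\xi_1^t$ never vanishes.

The sequence $s$ is not eventually constant. Otherwise (10) and $\sum_t\gamma^t=\infty$ would force $\xi_1^t$ to change sign.

Nor does $s$ contain $n$ consecutive zeros. Suppose that $s^t=1$ and $s^{t+1}=\dots=s^{t+n}=0$. Then $t\ge t_0$, and summing (10) gives $\xi_1^{t+n}\ge\xi_1^t+E^t>0$, a contradiction.

*Propagation.* Set $\sigma_i^t=s^{t-i+1}$. Then (10) is the first line of (9), and

$$
\sigma_{i-1}^t=\sigma_i^{t+1},\qquad \sigma_{i+1}^t=\sigma_i^{t-1}.
$$

For each $i\ge2$, Lemma IV.2 supplies a sequence $\xi_i^t$ that satisfies its line of (9) and has the sign prescribed by $\sigma_i^t$. At every time $t$, one of $s^t,\dots,s^{t-n+1}$ equals 1, so some $\xi_i^t$ is positive. ∎

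### D. Discussion

Averaging the iterates does not remove the obstruction. In Theorem II.4(2) and Theorem II.5, the functions $g_i$ are affine, and by Lemma IV.1(b) every iterate violates every coupling constraint. So every convex combination of the iterates is infeasible too.

Theorem II.3 needs the largest dual norm, although the smallest suffices for convergence. To see this, apply Lemma IV.1 to two agents with $S=1$ and $Q_1=Q_2=[c,M+1]$, where $0<c<M$. Then $z_1^t=-z_2^t$. For all but countably many $b_1$ these numbers never vanish, so every iteration is infeasible. Yet $c$ is a dual solution, and $M/c$ can be arbitrarily large.

The examples above rely on exact relations among the data. The next section shows that frequent infeasibility does not require such relations.

## V. Application to Economic Dispatch

### A. Dispatch Model

Generators $0,1,\dots,n$ lie on a path, with $n=N-1\ge2$. They solve

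$$
\min\ x_0+\sum_{i=1}^nc_ix_i\quad\text{subject to}\quad\sum_{i=0}^n(1-x_i)\le0,\quad x_0\in[0,2],\quad x_1,\dots,x_n\in[0,1], \tag{11}
$$

where $0<c_i<1$. The solution is $x=\mathbf 1$: the cheap generators run at capacity and generator 0 sets the price. The unique dual solution is $\bar\mu=1$.

Let $M>1$ and $\|y\|_\infty<1$. Then $\mu_0=1$. For $i\ge1$, we have $(\mu_i,\rho_i)=(c_i,0)$ if $y_i<0$, and $(\mu_i,\rho_i)=(M,y_i)$ if $y_i>0$. In the second case we say that agent $i$ *fires*. All local constraints are tight, so an iteration is infeasible exactly when some agent fires.

### B. A Robust Lower Bound

**Theorem V.1.** *For every $M>1$ and $\eta>0$, there is a nonempty open set of cost vectors $c\in(0,1)^n$ with the following property. Let the step-sizes be positive and satisfy Assumption II.2 and $\gamma^{t+1}/\gamma^t\to1$. Then, for almost every initialization, RSDD applied to (11) satisfies*

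$$
\liminf_{T\to\infty}V_T\ge\min\{1,\ (N-1)/M\}-\eta .
$$

*Proof.* Fix $0<\nu<\min\{1/n,1/M\}$ with $n\nu\ge\min\{1,n/M\}-\eta/2$. The map

$$
c_i\mapsto\nu_i=\frac{1-c_i}{M-c_i}
$$

is a homeomorphism from $(0,1)$ onto $(0,1/M)$. For small $\epsilon>0$, take the open set defined by $|\nu_i-\nu-\epsilon i^2|<\epsilon/4$ for $1\le i\le n$. On this set $\nu<\nu_i<1/n$, and

$$
\omega_i:=\sum_{j\in\mathcal N_i}(\nu_i-\nu_j)\quad\text{satisfies}\quad\epsilon\le|\omega_i|\le2n\epsilon\qquad(i\ge2). \tag{12}
$$

Below, $C$ and the constants in $O(\cdot)$ depend only on $n$, $M$ and $\nu$.

Each $p_i$ has finitely many affine pieces. So for initializations outside countably many hyperplanes, no $y_i^t$ is ever a breakpoint. Fix such an initialization.

*Step 1: the state is of the order of the step-size.* On a path, $w\mapsto(y_1,\dots,y_n)$ is a linear bijection. Hence there is an $a>0$, depending only on $n,M,\nu$, such that for $\|y\|_\infty<1$,

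$$
\sum_ip_i(y_i)-f^\star=\sum_i\mu_iy_i=\sum_{i\ge1}(\mu_i-1)y_i\ge a\|w\| .
$$

By convexity, $w=0$ is the only minimizer, so $w^t\to0$ by (F2). For large $t$, (6) gives

$$
\|w^{t+1}\|^2\le\|w^t\|^2-4a\gamma^t\|w^t\|+C(\gamma^t)^2 .
$$

Put $r^t=\|w^t\|/\gamma^t$. There is a constant $C_1$ such that $r^t\ge C_1$ implies $\|w^{t+1}\|\le\|w^t\|-a\gamma^t$. Since $\sum_t\gamma^t=\infty$, we have $r^t<C_1$ infinitely often.

For large $t$, the inequality $r^t<C_1$ implies $r^{t+1}\le C_2$ for some constant $C_2\ge C_1$. Also, $C_1\le r^t\le C_2$ implies $r^{t+1}\le(1+o(1))(r^t-a)\le r^t$. Thus $r^t\le C_2$ for all large $t$.

*Step 2: firing counts.* Let $\sigma_i^t$ be the indicator that $i$ fires at time $t$. Put

$$
m=\frac{M-1}{1-\nu},\qquad \zeta_i^t=\frac{y_i^t}{2m\gamma^t},\qquad u_i^t=\frac{\mu_i^t-1}{m}.
$$

For large $t$ we have $|\zeta_i^t|\le C$, $u_0^t=0$, and

$$
u_i^t=\frac{1-\nu}{1-\nu_i}(\sigma_i^t-\nu_i),\qquad \zeta_i^{t+1}=\zeta_i^t+\sum_{j\in\mathcal N_i}(u_j^t-u_i^t)+o(1)\qquad(i\ge1). \tag{13}
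$$

Consider a window of $W=\lceil1/\epsilon\rceil$ consecutive times, so late that the $o(1)$ terms have total size at most $\epsilon$ in it. For $t\le t'$ in the window, let $K_i(t,t')$ count the firings of $i$ in $[t,t')$.

The Laplacian with row and column 0 removed is invertible. Summing (13) therefore gives

$$
|K_i(t,t')-\nu_i(t'-t)|\le C. \tag{14}
$$

Substituting (14) back into the summed equation gives, for $i\ge2$,

$$
\zeta_i^{t'}-\sum_{j\in\mathcal N_i}\big(K_j(t,t')-K_i(t,t')\big)=\zeta_i^t+\omega_i(t'-t)+O(\epsilon). \tag{15}
$$

*Step 3: reduction to an integer rule.* Take $t$ in (15) to be the start of the window. The ceiling of the left-hand side can change between $t'$ and $t'+1$ only if $\zeta_i^t+\omega_i(t'-t)$ is within $O(\epsilon)$ of an integer. By (12), this affine function moves by at least $\epsilon$ per step and by at most $4n$ over the window. So there are at most $C$ such times.

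The window thus splits into at most $C$ intervals such that, for $t\le t'$ in the same interval,

$$
\lceil\zeta_i^{t'}\rceil-\lceil\zeta_i^t\rceil=\sum_{j\in\mathcal N_i}\big(K_j(t,t')-K_i(t,t')\big)\qquad(i\ge2). \tag{16}
$$

*Step 4: a wave needs $n$ iterations.* Work within one such interval. Let $t$ be a time at which nobody fires, and write $K_i(t')=K_i(t,t')$. We claim that

$$
K_i(t'+1)\le K_{i-1}(t')\qquad(2\le i\le n). \tag{17}
$$

Assume inductively that $K_1(t')\ge\dots\ge K_n(t')$, which holds at $t'=t$. If $i$ does not fire at $t'$, then (17) is immediate. If it fires, the left-hand side of (16) is at least 1. Neighbor $i+1$, if present, contributes at most 0 to the right-hand side, so $K_{i-1}(t')\ge K_i(t')+1$. This proves (17) and preserves the ordering.

For small $\epsilon$, (13) gives $\zeta_1^{t'+1}-\zeta_1^{t'}\le\sigma_2^{t'}-2\sigma_1^{t'}+1/n$. Since $K_2\le K_1$, agent 1 can fire at $t'$ only if $K_1(t')<(t'-t)/n$. Its $k$-th firing after $t$ therefore occurs no earlier than $t+n(k-1)+1$. By (17), the $k$-th firing of agent $n$ occurs no earlier than $t+nk$.

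*Step 5: counting.* Consider a maximal run of infeasible iterations within one interval. Let it have length $\ell$ and contain $k$ firings of agent $n$. If a feasible iteration of that interval precedes it, Step 4 gives $\ell\ge nk$. Otherwise the run begins the interval, and (14) with $n\nu_n<1$ gives $\ell\ge nk-C$.

Every firing of agent $n$ lies in such a run, and by (14) there are at least $\nu W-C$ of these firings in the window. So each late window contains at least $n\nu W-C$ infeasible iterations.

The step-sizes within a window agree up to a factor $1+o(1)$. Hence $\liminf_TV_T\ge n\nu-C\epsilon$. Choosing $\epsilon$ with $C\epsilon\le\eta/2$ finishes the proof. ∎

## VI. Conclusions

RSDD has two penalty thresholds. The condition $M>\bar\mu$ gives asymptotic optimality, while a guarantee of exactly feasible iterates requires a ratio $M/\bar\mu$ of at least $N$, and any larger ratio suffices. With sufficiently many coupling constraints, neither the graph nor the step-size sequence can lower this second threshold. On paths with power-law step-sizes, it equals $N-1$ for one constraint and $N$ for two or more.

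We have not settled the boundary case $M=N_S\bar\mu$. For a small fixed number of constraints, we also leave open whether other graphs or irregular step-sizes admit a smaller threshold.
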